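# Certifying Probabilistic Envelope Constraints from Samples of Ellipsoidal Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

A probabilistic envelope constraint bounds the probability of violating a linear inequality by every amount $s\ge0$. Its known reformulation for ellipsoidal log-concave noise uses the whole tail of the noise distribution. We ask whether finitely many samples can replace this knowledge. We consider centered noise in dimension $n\ge3$, with a known shape matrix and an unknown log-concave generator, and continuous, strictly monotone envelopes that allow a violation probability of at most $1/5$. We show that the generator $e^{-\|z\|}$ is least favorable, both for extrapolating the tail and for estimating it. This yields a data-driven comprehensive robust constraint that, with high probability, is safe at all levels simultaneously. Its sample size is minimax optimal for every such envelope, up to universal constant factors in the accuracy. Exponential envelopes can be certified to relative accuracy $\epsilon$ from $O(\epsilon^{-2})$ samples, while no finite sample suffices for superexponential envelopes. For decay rate $\alpha$, nominal slack $m$ and $K=\alpha m$, the logarithm of the required sample size is asymptotic to $n(e^{2K/n}-1-2K/n)$. This holds at fixed accuracy and base probability when $\sqrt{n\log n}\ll K\ll n^2$, whether or not the covariance matrix is known.

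*Subject classifications:* Programming: Stochastic; Statistics: Nonparametric

## 1. Introduction

Xu, Caramanis and Mannor (2012) proposed to control the magnitude of constraint violation through the *probabilistic envelope constraint*

$$\mathbb P\big[(\mathbf a+\boldsymbol\delta^r)^\top\mathbf x< b-s\big]\le T(s),\qquad\forall s\ge0. \tag{1}$$

Here $\boldsymbol\delta^r$ is the noise, and $T=1-\mathfrak P$ in their notation. For ellipsoidal noise they showed that (1) is a comprehensive robust constraint in the sense of Ben-Tal et al. (2006). They proved it tractable when the noise is log-concave and $T=\gamma e^{-g}$ with $g$ increasing and concave.

Their penalty function is built from the exact marginal distribution of the noise. Their treatment of estimated parameters either assumes Gaussian noise or keeps only two moments, and they show that two moments cannot support an exponential envelope. This leaves a basic question. If the noise is known only to be ellipsoidal and log-concave, can (1) be certified from data, and how much data does it take?

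The difficulty is that (1) concerns events of arbitrarily small probability, almost none of which occur in a sample. We answer the question in the following setup.

**Condition 1 (Noise).** $\boldsymbol\delta^r=H\boldsymbol\zeta^r\in\mathbb R^n$, where $n\ge3$ and $H$ is invertible. The density of $\boldsymbol\zeta^r$ is $\exp(-V(\|\mathbf z\|))$ for an unknown convex nondecreasing $V:[0,\infty)\to\mathbb R\cup\{\infty\}$. The shape matrix $\Sigma=HH^\top$ is known, except in Section 6. The scale of $\boldsymbol\zeta^r$ is unknown.

**Condition 2 (Envelope).** $T$ is continuous and strictly decreasing, $T(\infty)=0$, and $\gamma=T(0)\le1/5$.

Both conditions are assumed throughout. We call $e^{-V}$ the generator, and we refer to the case $V(r)=r+\text{const}$ as the *Laplace law*.

Our first result is that, for the envelopes $\gamma e^{-g}$ above and decisions of bounded slack, all levels beyond a finite *horizon* are redundant, whatever the generator. The horizon is exactly the first level at which the largest feasible Laplace law touches the envelope.

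Our second result estimates the tail up to the horizon from the Mahalanobis lengths of the observations. The uniform relative error under any generator is controlled by the error at a single level under the Laplace law. A matching lower bound shows that this one quantity determines the sample complexity for every envelope.

Our third result evaluates the sample complexity for $T(s)=\gamma e^{-\alpha s}$. Let $K$ be $\alpha$ times the nominal slack, and let $n\to\infty$ with $\gamma$ and the accuracy fixed. If $K=o(\sqrt n)$, one observation suffices. If $\sqrt{n\log n}\ll K\ll n^2$, the necessary and sufficient number is

$$\exp\Big[(1+o(1))\,n\big(e^{2K/n}-1-2K/n\big)\Big].$$

The exponent decreases with $n$, so high dimension helps.

Distribution-free methods for chance constraints (Calafiore and Campi 2006, Luedtke and Ahmed 2008) use at least of order $1/p$ samples for a violation probability $p$, and so cannot cover an entire envelope. Scaling methods (Nemirovski and Shapiro 2006, Choi et al. 2026) use fewer samples by tightening the constraint by a fixed factor. Sharp moment bounds for log-concave laws (Grechuk and Zabarankin 2026, Pinelis 2026) and shape-constrained tail extrapolation (Lam and Mottet 2017) give worst-case bounds from partial information. Xu and Samworth (2021) estimate densities in a class containing ours, under global losses that do not control relative tail error. To our knowledge, none of these works gives an arbitrarily accurate certificate for (1), or a lower bound on its cost.

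Several of our tools are classical. Extrapolating a confidence limit through the star order goes back to Barlow and Proschan (1966). Bobkov (2003) compared the radius of a spherical log-concave law with a gamma variable. The preservation of such comparisons by log-concave kernels is part of total positivity (Karlin 1968, Lewis and Thompson 1981). Our maximal inequality uses the demimartingale argument of Newman and Wright (1982). The lower bound is a two-point argument of the kind studied by Donoho and Liu (1991), and the truncation behind the exponent resembles that of Chatterjee and Diaconis (2018). The regime $K=o(\sqrt n)$ corresponds to the range in which spherical log-concave marginals have nearly Gaussian tails (Sodin 2007). Our exponent describes what happens beyond that range.

### Organization

Section 2 defines certification. Section 3 reduces the envelope to a finite horizon, and Section 4 constructs the data-driven constraint. Section 5 determines the sample complexity. Section 6 treats an unknown shape matrix. The longer proofs are in the appendix.

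### Notation

We write $\|\mathbf x\|_\Sigma=\sqrt{\mathbf x^\top\Sigma\mathbf x}$ and $R=\|\boldsymbol\zeta^r\|$, and we omit the superscript $r$ on scalar random variables. One coordinate of a uniform point on the unit sphere has density $f(u)\propto(1-u^2)^{(n-3)/2}$ on $(-1,1)$. Its tail is $A(u)=\int_u^\infty f$. Thus

$$S(y):=\mathbb P(\zeta_1>y)=\mathbb E\,A(y/R),\qquad y\ge0.$$

The inverse of $S$ on $(0,1/2]$ is $Q$. For the Laplace law we write $S_L$ and $Q_L$. Its radius $\Gamma$ has the gamma distribution with shape $n$ and scale 1. We use freely that marginals and tail functions of log-concave densities are log-concave.

## 2. Formulation and a motivating example

For a decision $\mathbf x\ne0$, let $m(\mathbf x)=\mathbf a^\top\mathbf x-b$ be its slack and let $\sigma(\mathbf x)=\|\mathbf x\|_\Sigma$. The probability in (1) is $S((m+s)/\sigma)$, so (1) is equivalent to

$$\sigma\,Q(T(s))\le m+s,\qquad\forall s\ge0. \tag{2}$$

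In particular, feasibility requires $m>0$.

Fix $\mathbf x\neq 0$ with slack $m>0$, and fix $\epsilon\in(0,1]$. An *$\epsilon$-test* observes $N$ independent copies of $\boldsymbol\delta^r$ and accepts or rejects $\mathbf x$. For every law in Condition 1, it must

- accept with probability at most $1/4$ if $\mathbf x$ violates the envelope $T$;
- accept with probability at least $3/4$ if $\mathbf x$ satisfies the envelope $e^{-\epsilon}T$.

The *sample complexity* $N^*(\epsilon)$ is the least $N\ge1$ for which an $\epsilon$-test exists, and is infinite if there is none. Since the scale of the noise is unknown, it depends on $\mathbf x$ only through $m$. Our lower bounds apply to tests of one decision. Our upper bounds come from a convex constraint that is safe for all decisions at once, so one may optimize over it with the same data.

### 2.1. Example: portfolio optimization

Let $\mathbf a$ be the vector of mean returns and $b$ a target. An investor requires the probability of missing the target by more than $s$ to be at most $\gamma e^{-\alpha s}$. Then $K=\alpha m$ is the expected surplus, measured in units of the decay length $1/\alpha$. A larger surplus permits a more volatile portfolio, which can first violate the envelope farther out in the tail. We therefore expect the cost of certification to grow with $K$.

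## 3. Reduction to a finite horizon

The Laplace law has the fastest growing quantiles in our class.

**Theorem 1 (Extremal generator).** *For every generator, $Q(p)/Q_L(p)$ is nondecreasing in $p\in(0,1/2)$.*

For a slack $m>0$, define

$$w_m(s)=\frac{m+s}{Q_L(T(s))},\qquad \sigma_0=\inf_{s\ge0}w_m(s).$$

Thus $\sigma_0$ is the largest $\sigma$ for which the Laplace law satisfies (2). For $\epsilon\ge0$, define the *$\epsilon$-horizon* and its probability level by

$$s_\epsilon(m)=\min\Big\{s\ge0: S_L\Big(\frac{m+s}{\sigma_0}\Big)\ge e^{-\epsilon}T(s)\Big\},\qquad p_\epsilon(m)=T(s_\epsilon(m)).$$

If $\sigma_0=0$ or the set is empty, put $s_\epsilon=\infty$ and $p_\epsilon=0$. Note that $p_\epsilon$ is nondecreasing in $\epsilon$, and that $s_0$, when finite, is the first minimizer of $w_m$.

**Theorem 2 (Finite horizon).**

*(a) Suppose $s_0(m)<\infty$. Then $s_0(m')\le s_0(m)$ for $0<m'\le m$. For every generator and every decision with slack in $(0,m]$, Constraint (1) is equivalent to its restriction to $s\in[0,s_0(m)]$. No shorter interval $[0,s']$ has this property.*

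*(b) If $T=\gamma e^{-g}$ with $g$ concave, then $s_0(m)<\infty$ for every $m>0$.*

*Proof:* (a) For slack $m'$, Constraint (2) reads $\sigma\,(Q/Q_L)(T(s))\le w_{m'}(s)$. The left side is nonincreasing in $s$ by Theorem 1. The right side equals $w_m(s)(m'+s)/(m+s)$, which is at least $w_{m'}(s_0(m))$ for $s\ge s_0(m)$. This proves the first two claims. If $s'<s_0(m)$, the Laplace law with $\sigma=\min_{[0,s']}w_m>\sigma_0$ satisfies (2) on $[0,s']$ and violates it at $s_0(m)$.

(b) The Laplace marginal density at $y>0$ is proportional to $\int_y^\infty r(r^2-y^2)^{(n-3)/2}e^{-r}dr$. Hence $S_L(y)\sim c_ny^{(n-1)/2}e^{-y}$, and

$$Q_L(e^{-u})=u+\tfrac{n-1}{2}\log u+O(1),\qquad u\to\infty. \tag{3}$$

Let $\alpha=\lim g(s)/s$. Since $g(0)=0$, concavity gives $g(s)\ge\alpha s$. If $\alpha=0$, then $w_m(s)\to\infty$. If $\alpha>0$, then $w_m(s)\to1/\alpha$, and the logarithmic term in (3) makes $w_m(s)<1/\alpha$ for large $s$. In both cases $w_m$ attains its infimum. Q.E.D.

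## 4. A data-driven comprehensive robust constraint

From observations $\boldsymbol\delta^r_1,\dots,\boldsymbol\delta^r_N$, compute

$$R_i=\|\boldsymbol\delta_i^r\|_{\Sigma^{-1}},\qquad \hat S(y)=\frac1N\sum_{i=1}^NA(y/R_i).$$

This is the empirical tail averaged over all rotations. Its mean relative error at probability level $p$ under the Laplace law is

$$\Delta(N,p)=\mathbb E\,\Big|\frac1{Np}\sum_{i=1}^NA\big(Q_L(p)/\Gamma_i\big)-1\Big|,$$

where the $\Gamma_i$ are independent copies of $\Gamma$. This number depends only on $n$, $N$ and $p$. It controls all generators and all shallower levels at once.

**Theorem 3 (Uniform relative error).** *For every generator, $p\in(0,1/2)$ and $\eta>0$,*

$$\mathbb P\Big[\sup_{0\le y\le Q(p)}\big|\hat S(y)/S(y)-1\big|>\eta\Big]\le\frac{\Delta(N,p)}\eta.$$

Choose a design level $p\in(0,1/5]$ and an accuracy $\epsilon\in(0,1]$. Put $\eta=\tanh(\epsilon/4)$ and $\bar q=e^{-\epsilon/2}p$. We use the data down to level $\bar q$, and a Laplace tail below it:

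$$\hat Q(q)=\begin{cases}\hat S^{-1}((1-\eta)q),&\bar q\le q\le1/5,\\[2pt] \hat Q(\bar q)\,Q_L(q)/Q_L(\bar q),&0<q<\bar q.\end{cases}$$

Let $\hat t(r)=\min\{s\ge0:\hat Q(T(s))\ge r\}$. Our constraint is

$$(\mathbf a+\boldsymbol\delta)^\top\mathbf x\ge b-\hat t(\|\boldsymbol\delta\|_{\Sigma^{-1}}),\qquad\forall\boldsymbol\delta\in\mathbb R^n. \tag{4}$$

Minimizing over $\boldsymbol\delta$ of a given norm shows that (4) is (2) with $\hat Q$ in place of $Q$.

**Theorem 4 (Safety and accuracy).** *For every generator, with probability at least $1-25\Delta(N,p)/\epsilon$, the following hold simultaneously for all envelopes $T$ and all pairs $(m,\sigma)$.*

*(a) Constraint (4) implies Constraint (1).*

*(b) Suppose $m>0$ and $p\le p_{\epsilon/2}(m)$. If the violation probability is at most $e^{-\epsilon}T(s)$ at every $s$ with $T(s)\ge\bar q$, then (4) holds.*

By Theorem 2(a), if $p_0(m)>0$, the choice $p=p_0(m)$ covers all decisions with slack at most $m$. If each batch of samples succeeds with probability $3/4$, the pointwise median of $\hat Q$ over $O(\log(1/\beta))$ independent batches succeeds with probability $1-\beta$.

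**Remark 1.** With a finite horizon, a second-order cone program suffices. Let $\gamma_j=\gamma e^{-j\epsilon}$, let $J\ge1$ be least with $\gamma_J\le p_0(m)$, and take $p=\gamma_J$. Impose $m(\mathbf x)\le m$ and

$$\hat Q(\gamma_j)\|\mathbf x\|_\Sigma\le m(\mathbf x)+T^{-1}(\gamma_{j-1}),\qquad j=1,\dots,J.$$

On the event of Theorem 4, Inequality (6) below and Theorem 2(a) show that this system implies (1). It admits every decision with slack at most $m$ that satisfies the envelope $e^{-3\epsilon/2}T$.

## 5. Sample complexity

Define

$$M(\epsilon)=\min\{N\ge1:\Delta(N,p_\epsilon(m))\le\epsilon\},$$

with $M(\epsilon)=\infty$ if $p_\epsilon(m)=0$. This quantity involves only the Laplace law. Our main theorem shows that it characterizes what any procedure can achieve.

**Theorem 5 (Minimax sample complexity).** *Under Conditions 1 and 2, for every $m>0$ and $\epsilon\in(0,1]$,*

$$M(10^6\epsilon)\le N^*(\epsilon)\le M(\epsilon/100).$$

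*The upper bound is achieved by Constraint (4). If $p_\epsilon(m)=0$, then $N^*(\epsilon)=\infty$.*

We have not optimized the two constants. They do not depend on the dimension, the envelope or the slack.

**Corollary 1.** *(a) If $T=\gamma e^{-g}$ with $g$ concave, then $N^*(\epsilon)\le\lceil5000/(p_0(m)\epsilon^2)\rceil<\infty$. (b) If $s^{-1}\log(1/T(s))\to\infty$, then $N^*(\epsilon)=\infty$.*

*Proof:* Since $A\le1/2$ on $[0,\infty)$, a variance bound gives $\Delta(N,p)\le(2Np)^{-1/2}$. Part (a) now follows from Theorems 2(b) and 5. In (b), Equation (3) gives $\sigma_0=0$. Q.E.D.

Thus the envelopes $\gamma e^{-g}$ that Xu et al. (2012) showed to be tractable can also be certified from data.

**Remark 2.** Log-concavity alone does not suffice for part (a). Let $T(s)=\gamma e^{-\alpha s}$ and $\alpha m\ge\epsilon+\log(1/(2\gamma))$. If all symmetric log-concave laws are allowed, then $\mathbf x^\top\boldsymbol\delta^r$ can be two-sided exponential with rate $\alpha$. This law satisfies $e^{-\epsilon}T$, but every dilation of it by a factor above 1 violates $T$. No finite sample separates it from all these dilations.

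### 5.1. Exponentially decaying envelopes

Write $\mathcal E_n(K)=n\,(e^{2K/n}-1-2K/n)$.

**Theorem 6.** *Let $T(s)=\gamma e^{-\alpha s}$ and $K=\alpha m$. Fix $\gamma\in(0,1/5]$ and $\epsilon\in(0,1]$, and let $n\to\infty$, with $K$ depending on $n$.*

*(a) If $K=o(\sqrt n)$, then $N^*(\epsilon)=1$ for all large $n$.*

*(b) If $K/\sqrt{n\log n}\to\infty$ and $K=o(n^2)$, then*

$$\log N^*(\epsilon)\sim\mathcal E_n(K),\qquad \log(1/p_0(m))\sim\mathcal E_n(K)+K.$$

*The lower bound on $N^*$ holds even if the test is told the covariance matrix of the noise.*

*In both parts, the upper bound is achieved by (4) with $p=p_0(m)$.*

When $K=o(n)$, part (b) reads $\log N^*\sim2\log^2(1/p_0)/n$. Counting violations at the horizon would instead take of order $1/p_0$ samples. To indicate the scale, at $n=100$ and $K=20$ the leading terms of $\log N^*$ and $\log(1/p_0)$ are $9.2$ and $29.2$.

## 6. Unknown shape matrix

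Since the scale of $\Sigma$ is arbitrary, we may take it to be the covariance matrix of the noise. For exponential envelopes, an estimate of it is enough.

**Theorem 7.** *Let $T(s)=\gamma e^{-\alpha s}$, $m>0$, $\epsilon\in(0,1]$ and $p=p_0(m)$. Put*

$$\kappa=\epsilon\min\Big\{\frac\gamma{24},\ \frac1{4(\alpha m+\log(1/p)+1)}\Big\}.$$

*Suppose $e^{-2\kappa}\Sigma\preceq\hat\Sigma\preceq e^{2\kappa}\Sigma$. Construct (4) with $\hat\Sigma$ in place of $\Sigma$, and with $\hat Q$ multiplied by $e^{2\kappa}$. On the event of Theorem 4, this constraint implies (1). It admits every decision with slack at most $m$ that satisfies the envelope $e^{-2\epsilon}T$.*

**Corollary 2.** *Under the hypotheses of Theorem 6(b), $\log N^*(\epsilon)\sim\mathcal E_n(K)$ also when $H$ is unknown.*

## 7. Conclusion

For ellipsoidal log-concave noise in dimension at least three, finitely many observations can certify an exponential envelope over its entire range. Under Conditions 1 and 2, the Laplace law determines how far into the tail one must look and how many samples this takes. A comprehensive robust constraint attains the resulting bound.

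The results rely on exact ellipsoidal symmetry about a known center, and they concern a single linear constraint. They do not address approximately ellipsoidal noise.

## Appendix A: Proof of Theorem 1

A function on $(0,\infty)$ has *pattern* $(-,+)$ if, for some $r_0\in[0,\infty]$, it is nonpositive below $r_0$ and nonnegative above $r_0$. Pattern $(+,-)$ is defined symmetrically.

**Lemma 1.** *For every $c>0$, the function $D_c(r)=\mathbb P(R>cr)-\mathbb P(\Gamma>r)$ has pattern $(+,-)$.*

*Proof:* The ratio of the densities of $R/c$ and $\Gamma$ is proportional to $e^{r-V(cr)}$. It is log-concave, so the set where it exceeds 1 is an interval. Hence $D_c$ is first nondecreasing, then nonincreasing, then nondecreasing. It vanishes at $0$ and at $\infty$. Q.E.D.

*Proof of Theorem 1:* Fix $p$, and put $y=Q_L(p)$ and $c=Q(p)/y$. For $z>0$, conditioning on the direction gives

$$S(cz)-S_L(z)=z\int_z^\infty D_c(r)f(z/r)\,r^{-2}dr.$$

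This vanishes at $z=y$. For $z>y$, consider the ratio $f(z/r)/f(y/r)$ on $r>y$. It is zero up to $z$, and equals $((r^2-z^2)/(r^2-y^2))^{(n-3)/2}$ afterwards. So it is bounded and nondecreasing.

The integral at $z$ is the integral at $y$ with this ratio inserted. Because the integral at $y$ vanishes, we may subtract any constant from the ratio. By Lemma 1, a suitable constant makes the integrand nonpositive. Thus $S(cz)\le S_L(z)$ for $z>y$, which means $Q(p')\le cQ_L(p')$ for $p'<p$. Q.E.D.

## Appendix B: Proofs of results in Section 4

The next lemma is the standard cut criterion.

**Lemma 2.** *Let $X>0$ have a density. Let $F_1,F_2$ be bounded and nondecreasing, with $\mathbb EF_1(X)=\mathbb EF_2(X)=\mu$, and suppose $F_2-F_1$ has pattern $(-,+)$.*

*(a) $\mathbb E[(F_2-F_1)(X)\,\psi(X)]\ge0$ for every bounded nondecreasing $\psi$.*

*(b) For independent copies $X_i$ of $X$,*

$$\mathbb E\Big|\sum_{i=1}^N(F_1(X_i)-\mu)\Big|\le\mathbb E\Big|\sum_{i=1}^N(F_2(X_i)-\mu)\Big|.$$

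*Proof:* For (a), subtract from $\psi$ its value, or limit, at the crossing point. For convex $\phi$ we have $\phi(F_2)-\phi(F_1)\ge\phi'_+(F_1)(F_2-F_1)$, so (a) gives $\mathbb E\phi(F_1)\le\mathbb E\phi(F_2)$. Part (b) follows by replacing the summands one at a time. Q.E.D.

Put $k_y(r)=A(y/r)/S(y)$. This function is nondecreasing in $r$, and $\mathbb Ek_y(R)=1$. For $n\ge3$, the function $t\mapsto e^tf(e^t)$ is log-concave, and hence so is its tail integral $A(e^t)$. Therefore $A(z/r)/A(y/r)$ is nondecreasing in $r>y$ when $z>y$. It follows that

$$k_z-k_y\ \text{ has pattern }(-,+)\qquad\text{for }0\le y<z,\ S(z)>0. \tag{5}$$

**Lemma 3.** *$\Delta(N,p)$ is nonincreasing in $p$, and $\Delta(N,p/e)\le6\Delta(N,p)$ for $p\le1/5$.*

*Proof:* Monotonicity follows from (5) and Lemma 2(b). Let $y=Q_L(p)$ and $\lambda y=Q_L(p/e)$. The function $-\log(2S_L)$ is convex and vanishes at 0, so

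$$\lambda\le1+1/\log(1/(2p))<2.1.$$

Since $f$ is nonincreasing on $[0,\infty)$, the function $\lambda A(y/r)-A(\lambda y/r)$ is nondecreasing in $r$. Apply Lemma 2(b) with $F_1=A(\lambda y/r)-p/e$ and $F_2=\lambda(A(y/r)-p)$. This gives $\Delta(N,p/e)\le e\lambda\,\Delta(N,p)$. Q.E.D.

*Proof of Theorem 3:* Take $0=y_0<\dots<y_J=Q(p)$, and let

$$Z_j=\hat S(y_j)/S(y_j)=\frac1N\sum_ik_{y_j}(R_i),\qquad B_j=\Big\{\max_{l\le j}Z_l>1+\eta\Big\}.$$

The indicator of $B_j$ is nondecreasing in each $R_i$. Apply (5) and Lemma 2(a) to each $R_i$, conditionally on the other radii. This gives $\mathbb E[(Z_{j+1}-Z_j);B_j]\ge0$, and hence

$$\mathbb E[(Z_{j+1}-1);B_{j+1}]\ge\mathbb E[(Z_j-1);B_j]+\eta\,\mathbb P(B_{j+1}\setminus B_j).$$

Since $Z_0=1$, summing yields $\eta\,\mathbb P(B_J)\le\mathbb E(Z_J-1)_+$.

The events $\{\min_{l\le j}Z_l<1-\eta\}$ have nonincreasing indicators. The same argument bounds $\eta$ times the probability of the last one by $\mathbb E(1-Z_J)_+$. Refining the grid and using continuity, we bound the probability in the theorem by $\mathbb E|Z_J-1|/\eta$.

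It remains to compare with the Laplace law. Couple $R=\psi(\Gamma)$ with $\psi$ increasing, and let $c=Q(p)/Q_L(p)$. By Lemma 1, $\psi(r)-cr$ has pattern $(+,-)$. Therefore

$$A(Q_L(p)/r)-A(Q(p)/\psi(r))$$

has pattern $(-,+)$. Both terms are nondecreasing and have mean $p$ at $r=\Gamma$. Lemma 2(b) gives $\mathbb E|Z_J-1|\le\Delta(N,p)$. Q.E.D.

*Proof of Theorem 4:* Apply Theorem 3 at level $e^{-\epsilon}p$. By Lemma 3 and $\eta\ge0.24\epsilon$, the failure probability is at most $25\Delta(N,p)/\epsilon$. Since $(1-\eta)/(1+\eta)=e^{-\epsilon/2}$, on the complementary event we have

$$Q(q)\le\hat Q(q)\le Q(e^{-\epsilon/2}q),\qquad\bar q\le q\le1/5. \tag{6}$$

Theorem 1 extends the left inequality to $q<\bar q$. This proves (a).

For (b), the right inequality in (6) handles every $s$ with $T(s)\ge\bar q$. For the remaining levels, let $q_1=e^{-\epsilon/2}p_{\epsilon/2}\ge\bar q$. The hypothesis at $s_{\epsilon/2}$ and the definition of that level give

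$$\sigma Q(e^{-\epsilon/2}q_1)\le m+s_{\epsilon/2}\le\sigma_0Q_L(q_1).$$

Now write

$$\frac{Q(e^{-\epsilon/2}q)}{Q_L(q)}=\frac{Q(e^{-\epsilon/2}q)}{Q_L(e^{-\epsilon/2}q)}\cdot\frac{Q_L(e^{-\epsilon/2}q)}{Q_L(q)}.$$

The first factor is nondecreasing in $q$ by Theorem 1. The second is nondecreasing because $u\mapsto Q_L(e^{-u})$ is concave and positive, hence log-concave. With (6), we obtain $\sigma\hat Q(\bar q)\le\sigma_0Q_L(\bar q)$. Thus, whenever $T(s)<\bar q$,

$$\sigma\hat Q(T(s))\le\sigma_0Q_L(T(s))\le m+s.\qquad\text{Q.E.D.}$$

## Appendix C: Proofs of results in Section 5

### C.1. Proof of Theorem 5

We need to perturb the Laplace law without leaving the log-concave class. Its function $V$ is affine, so only convex perturbations are available. The next lemma shows that these already account for the whole error of $\hat S$, up to a constant.

**Lemma 4.** *Let $N\ge1$, $p\le1/5$ and $y=Q_L(p)$. There is a law satisfying Condition 1, with marginal tail $S'$, such that:*

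- *$S'\le S_L$ on $[0,\infty)$;*
- *$S'\le(1-10^{-6}\Delta(N,p))\,S_L$ on $[y,\infty)$;*
- *its $N$-fold product is within total variation distance $1/3$ of that of the Laplace law.*

*Proof:* Put $Y(r)=A(y/r)$ and $h(r)=Y(r)/(1-2Y(r))$.

*Step 1: $h$ is convex.* Let $G(u)=\int_0^uf$, so that $h(r)=1/(4G(y/r))-1/2$. Then $h'(r)$ is a positive constant times $u^2f(u)/G(u)^2$, where $u=y/r$. It suffices to show that this expression is nonincreasing in $u$.

It vanishes for $u>1$. For $u<1$, let $\lambda=-f'(u)/f(u)\ge0$. Log-concavity gives $G(u)\le f(u)(e^{\lambda u}-1)/\lambda$, read as a limit if $\lambda=0$. Hence the logarithmic derivative satisfies

$$\frac2u-\lambda-\frac{2f(u)}{G(u)}\le\frac2u-\lambda-\frac{2\lambda}{e^{\lambda u}-1}\le0,$$

where we used $z/(e^z-1)\ge1-z/2$.

*Step 2: the perturbation.* Let $r_0$ be the median of $\Gamma$. Markov's inequality gives $Y(r_0)\le2p\le0.4$. Define

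$$W_\pm=(Y(\Gamma)-Y(r_0))_\pm,\qquad U=(h(\Gamma)-h(r_0))_+.$$

Then $U\ge W_+$. Choose $t>0$, by continuity, so that

$$D:=\mathbb E\min\{W_+^2/t^2,\ W_+/t\}=10^{-6}/N.$$

Multiply the Laplace density by

$$\ell(r)=\exp\big(-(h(r)-h(r_0))_+/t\big)$$

and normalize. By Step 1, the new law satisfies Condition 1. Also $1/2\le\mathbb E\ell(\Gamma)\le1$.

*Step 3: the two laws are close.* Let $Y(r_1)=0.45$ and $B=\{\Gamma>r_1\}$. Outside $B$,

$$U=\frac{W_+}{(1-2Y(\Gamma))(1-2Y(r_0))}\le50W_+.$$

On $B$ we have $W_+\ge0.05$, and concavity of $G$ gives $U\le5\Gamma/r_1$. Moreover $\mathbb P(B)\le p/0.45<1/2$. Log-concavity of the gamma tail therefore gives $\mathbb P(\Gamma>jr_1\mid B)\le2^{1-j}$ for real $j\ge1$. Hence $\mathbb E[(\Gamma/r_1)^2\mid B]\le9$ and $\mathbb E[U^2\mid B]\le15^2$. Combining the two regions,

$$\mathbb E(1-\ell)^2\le\mathbb E\min\{U/t,1\}^2\le300^2\,\mathbb E\min\{W_+/t,1\}^2\le300^2D.$$

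The $\chi^2$ divergence of the new law from the Laplace law is $\operatorname{Var}\ell/(\mathbb E\ell)^2\le0.36/N$. So the total variation distance between the products is at most $\frac12\sqrt{e^{0.36}-1}<1/3$.

*Step 4: the tail decreases.* Let $\Gamma'$ be an independent copy of $\Gamma$. Since $Y$ is nondecreasing and $\ell$ is nonincreasing,

$$p-S'(y)=\frac{-\operatorname{Cov}(Y,\ell)}{\mathbb E\ell}\ge\mathbb E\big[(Y(\Gamma)-Y(\Gamma'))(\ell(\Gamma')-\ell(\Gamma));\ \Gamma'\le r_0<\Gamma\big].$$

Using $1-e^{-z}\ge\frac12\min\{z,1\}$, we obtain

$$p-S'(y)\ge\tfrac12\,\mathbb E[W_+(1-\ell)]\ge tD/4. \tag{7}$$

*Step 5: comparison with $\Delta$.* The logarithm of the ratio of the gamma densities at $r_0+z$ and $r_0-z$ is

$$(n-1)\log\frac{r_0+z}{r_0-z}-2z.$$

It is convex on $[0,r_0)$ and vanishes at 0. Hence the difference of these densities has pattern $(-,+)$. Each side of $r_0$ has mass $1/2$, so $(r_0-\Gamma)_+$ is stochastically smaller than $(\Gamma-r_0)_+$.

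By convexity,

$$Y(r_0)-Y(r_0-z)\le h(r_0)-h(r_0-z)\le h(r_0+z)-h(r_0).$$

Thus $W_-$ is stochastically smaller than $\min\{U,1/2\}$, which is at most $50W_+$ by Step 3.

For independent copies of any integrable $Z\ge0$, splitting at a level $v$ gives

$$\mathbb E\Big|\sum_{i=1}^N(Z_i-\mathbb EZ)\Big|\le\sqrt{N\,\mathbb E[Z^2;Z\le v]}+2N\,\mathbb E[Z;Z>v]. \tag{8}$$

Apply this to $W_+$ with $v=t$, and to $W_-$ with $v=50t$. We get

$$Np\,\Delta(N,p)\le51t\big(\sqrt{ND}+2ND\big)\le t/4.$$

With (7), this gives $1-S'(y)/p\ge10^{-6}\Delta(N,p)$.

Finally, $S'(z)/S_L(z)=\mathbb E[\ell(\Gamma)k_z(\Gamma)]/\mathbb E\ell$. This equals 1 at $z=0$, and it is nonincreasing in $z$ by (5) and Lemma 2(a). Q.E.D.

*Proof of Theorem 5:* For the upper bound, apply Theorem 4 with $p=p_{\epsilon/100}$ and $N=M(\epsilon/100)$.

For the lower bound, suppose an $\epsilon$-test uses $N$ samples. If one law satisfies $e^{-\epsilon}T$ and another violates $T$, their $N$-fold products must be at total variation distance at least $1/2$. There are three cases.

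*Case 1: $\sigma_0=0$.* Every scaled Laplace law violates $T$. The law with density proportional to $\exp(-j(\|\mathbf z\|-m/\sigma)_+)$ has a nondecreasing likelihood ratio with respect to $e^{-j\|\mathbf z\|}$. Its radius is therefore stochastically larger than $\Gamma/j$, and it also violates $T$. As $j\to\infty$, it converges in total variation to the uniform law on the ball of radius $m/\sigma$. Under that law the violation probability is zero, which is a contradiction.

In the other two cases we rescale so that $\sigma=\sigma_0>0$. The Laplace law is then a total variation limit of its dilations by factors above 1, all of which violate $T$.

*Case 2: $s_\epsilon=\infty$.* The Laplace law satisfies $e^{-\epsilon}T$, which is again a contradiction. This completes the case $p_\epsilon=0$.

*Case 3: $s_\epsilon<\infty$.* Put $y=(m+s_\epsilon)/\sigma_0$ and $p=S_L(y)\le p_\epsilon$. Suppose $\Delta(N,p)>10^6\epsilon$, and take the law of Lemma 4. It satisfies $e^{-\epsilon}T$ for $s<s_\epsilon$, because $S'\le S_L$. It does so for $s\ge s_\epsilon$ as well, because $S'\le(1-\epsilon)S_L$ there. Yet its product is at distance less than $1/2$ from that of a slightly dilated Laplace law.

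Hence $\Delta(N,p)\le10^6\epsilon$. By Lemma 3, $\Delta(N,p_{10^6\epsilon})\le10^6\epsilon$, that is, $N\ge M(10^6\epsilon)$. Q.E.D.

### C.2. Proof of Theorem 6

We use two standard facts about a log-concave density on $\mathbb R$ with mean $\mu$ and standard deviation $v$ (see Lovász and Vempala 2007, Section 5). Its maximum lies between $c/v$ and $C/v$. Its value at $y$ is at most $(C/v)e^{-c|y-\mu|/v}$. Here $c,C>0$ are universal.

By Theorem 2(a), we may replace $K$ by $\max\{K,n^{1/4}\}$ in part (a). So assume throughout that $K\to\infty$ and $K=o(n^2)$.

*Step 1: locating the horizon.* Put $d=n+1$. The classical Fourier transform of $e^{-\|\mathbf z\|}$ gives, by scaling and analytic continuation, the following identity under the Laplace law:

$$\mathbb E\,e^{\theta\zeta_1+tR}=(1-t)\big((1-t)^2-\theta^2\big)^{-d/2},\qquad|\theta|<1-t. \tag{9}$$

For $\theta\in(0,1)$, let $\rho=1/(1-\theta^2)$ and $\tau=\rho-1=\theta^2\rho$. Let $\mathbb P_\theta$ be the Laplace law tilted by $e^{\theta\zeta_1}$. The function

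$$y\mapsto\theta\rho^{-d/2}e^{\theta y}S_L(y)$$

is a log-concave density on $\mathbb R$. It is the density of $\zeta_1-E/\theta$ under $\mathbb P_\theta$, where $E$ is an independent standard exponential variable. Its mean is $d\theta\rho-1/\theta$, and its variance is $v^2=d(1+\theta^2)\rho^2+\theta^{-2}$. Consequently

$$\max_ye^{\theta y}S_L(y)\asymp\rho^{d/2}/(\theta v). \tag{10}$$

The maximum is continuous in $\theta$, is at most $\rho^{d/2}$, and tends to infinity as $\theta\uparrow1$. Choose $\theta$ so that it equals $\gamma e^K$. Then $d\log\rho\ge2K-O(1)$, so $d\theta^2\to\infty$ and $v\asymp\sqrt d\,\rho$. By (10),

$$K=\tfrac{n-1}2\log\rho-\log(\theta\sqrt d)+O(1).$$

The term $\log(\theta\sqrt d)$ is both $O(\log n)$ and $o(n\log\rho)$. Hence $\log\rho\sim2K/n$ and $\log\rho=2K/n+o(1)$. Together these give

$$\tau\sim e^{2K/n}-1. \tag{11}$$

Let $\mathcal J=\{y:e^{\theta y}S_L(y)\ge\gamma e^{K-2}\}$. Every point of $\mathcal J$ is within $O(v)$ of the mean, so $\theta y\sim d\tau$ uniformly on $\mathcal J$. Since $d\tau\ge d\log\rho\ge2K-O(1)$, we have $\theta y>K$ on $\mathcal J$ for large $n$.

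At $\sigma=\theta/\alpha$, the envelope constraint reads $e^{\theta y}S(y)\le\gamma e^K$ for all $y\ge K/\theta$. The Laplace law satisfies it, with equality somewhere. Therefore $\sigma_0=\theta/\alpha$, and $y_0=(m+s_0)/\sigma_0$ lies in $\mathcal J$. Since $p_0=S_L(y_0)=\gamma e^{K-\theta y_0}$, Equation (11) gives $\log(1/p_0)\sim\mathcal E_n(K)+K$.

*Step 2: part (a).* Here $u_0=y_0/n$ satisfies $nu_0^2\asymp K=o(\sqrt n)$. Let $j(u)=uf(u)/A(u)$. If $n^{-1/2}\le u\le1/4$, then $f\ge e^{-3}f(u)$ on $[u,u+1/(nu)]$. Hence $j(u)\le e^3nu^2$.

Put $F(r)=A(y_0/r)/A(y_0/n)$. Then $\log F$ is concave in $\log r$, with slope $j(y_0/r)$. This slope is $O(K)$ for $r\ge n/2$. Since $\Gamma/n-1$ has order $n^{-1/2}$, we get $F(\Gamma)\to1$ in probability.

Concavity also gives $F(r)\le(r/n)^{j(u_0)}$. Since $\mathbb E(\Gamma/n)^l\le e^{l^2/(2n)}$ for positive integers $l$, the variables $F(\Gamma)$ are bounded in $L^2$. So $F(\Gamma)\to1$ in $L^1$, and

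$$\Delta(1,p_0)=\mathbb E\big|F(\Gamma)/\mathbb EF(\Gamma)-1\big|\to0.$$

Theorem 4 completes the proof of (a).

*Step 3: the radii that cause violations.* Assume now the hypotheses of (b). Since $\theta^2\asymp\min\{K/n,1\}$, they imply

$$n\theta^4/\log(n\rho)\to\infty. \tag{12}$$

Fix $\xi\in(0,1/2)$, and put $r_\pm=n+(1\pm\xi)d\tau$. By (9), the mean of $R$ under $\mathbb P_\theta$ is $n+d\tau$. The second derivative of its cumulant generating function is at most $16d\rho^2$ for $|t|\le1/(4\rho)$. Chernoff's bound gives

$$\mathbb P_\theta(R\notin[r_-,r_+])\le2e^{-\xi^2d\theta^4/32}.$$

Now use $\mathbf 1\{\zeta_1>y\}\le e^{\theta(\zeta_1-y)}$, together with (10) and (12). Under the Laplace law, uniformly for $y\in\mathcal J$,

$$\mathbb P(R\notin[r_-,r_+]\mid\zeta_1>y)\le O(\sqrt n\,\rho)\,e^{-\xi^2d\theta^4/32}\to0. \tag{13}$$

Let $\pi_\pm=\mathbb P(\Gamma>r_\pm)$ and $I(z)=z-\log(1+z)$. Chernoff's bound, and Stirling's formula applied to $\mathbb P(\Gamma>r)\ge r^{n-1}e^{-r}/(n-1)!$, give

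$$-\log\mathbb P(\Gamma>n(1+z))=nI(z)+O(\log(n(1+z))),\qquad z>0.$$

The ratio $I(\lambda z)/I(z)$ lies between $\lambda$ and $\lambda^2$, and $I(\tau)\ge c\theta^4$. Hence (11) and (12) yield

$$\log(1/\pi_\pm)=(1+O(\xi)+o(1))\,\mathcal E_n(K),\qquad\log(n\rho)=o(\mathcal E_n(K)). \tag{14}$$

*Step 4: the upper bound.* The function $k_{y_0}$ is nondecreasing with mean 1, so $k_{y_0}(r_+)\le1/\pi_+$. Weighting the law of $\Gamma$ by $k_{y_0}$ gives the law of $R$ conditioned on $\zeta_1>y_0$. Inequality (8), with $Z=k_{y_0}(\Gamma)$ split at $k_{y_0}(r_+)$, therefore gives

$$\Delta(N,p_0)\le(N\pi_+)^{-1/2}+2\,\mathbb P(R>r_+\mid\zeta_1>y_0).$$

By (13), this tends to zero for $N=\lceil n/\pi_+\rceil$. Theorem 4 shows that this many samples suffice for large $n$.

*Step 5: the lower bound.* Rescale so that $\sigma=\sigma_0$. Condition the Laplace law on $R\le r_-$, and call the resulting tail $S_1$. The conditioned law satisfies Condition 1, and $S_1\le S_L$ on $[0,\infty)$. By (13), $S_1/S_L\to0$ uniformly on $\mathcal J$. Thus, for large $n$,

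$$e^{\theta y}S_1(y)\le\gamma e^{K-2},\qquad y\ge0.$$

Dilate the conditioned law by the factor $\lambda>1$ that restores the Laplace covariance. Log-concavity of the gamma tail gives $\mathbb E[\Gamma^2;\Gamma>r_-]\le\pi_-\mathbb E(r_-+\Gamma)^2$. Hence $\lambda-1=O(\pi_-\rho^2)$.

The dilation multiplies $\sup_{y\ge0}e^{\theta y}S_1(y)$ by at most $e^{(\lambda-1)r_-}$, which tends to 1 by (14). The Kullback–Leibler divergence of the $\lambda$-dilated Laplace law from the Laplace law is at most $n(\lambda-1)^2/2$. So, for $N\le1/(n\pi_-)$, the $N$-fold products of the new law and of the Laplace law are at total variation distance at most

$$N\pi_-+\sqrt{Nn}\,(\lambda-1)\to0.$$

Finally, dilate both laws by a common factor above 1 and sufficiently close to 1. They have the same covariance matrix. One violates $T$, and the other satisfies $e^{-1}T$. Hence $N^*(\epsilon)>1/(n\pi_-)$ for large $n$, even if the covariance is revealed.

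Combining Steps 4 and 5 with (14), and letting $\xi\downarrow0$, proves (b). Q.E.D.

## Appendix D: Proofs of results in Section 6

*Proof of Theorem 7:* Replacing $\Sigma$ by $\hat\Sigma$ changes $\sigma$ and each $R_i$ by a factor in $[e^{-\kappa},e^\kappa]$. The function $\hat Q$ is monotone and positively homogeneous in the radii. So the left side of the modified form of (2) lies between $\sigma\hat Q(T(s))$ and $e^{4\kappa}\sigma\hat Q(T(s))$, where $\hat Q$ uses the true radii. Safety follows from Theorem 4(a).

Let a decision with slack $m'\le m$ satisfy $e^{-2\epsilon}T$. By Theorem 4(b), applied to the pair $(m',e^{4\kappa}\sigma)$, it suffices to show

$$S\big(e^{-4\kappa}(m'+s)/\sigma\big)\le e^{-\epsilon}T(s)\qquad\text{whenever }T(s)\ge\bar q.$$

For these $s$, the choice of $\kappa$ gives $e^{-4\kappa}(m'+s)\ge m'+s-\epsilon/\alpha$. If $s\ge\epsilon/\alpha$, the left side is thus at most $e^{-2\epsilon}T(s-\epsilon/\alpha)=e^{-\epsilon}T(s)$.

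If $s<\epsilon/\alpha$, then $T(s)\ge\gamma/e$. Since $uf(u)\le\int_0^uf\le1/2$, we have $S(e^{-4\kappa}y)\le S(y)+2\kappa$ for $y\ge0$. The left side is therefore at most

$$e^{-2\epsilon}T(s)+\gamma\epsilon/12\le e^{-\epsilon}T(s),$$

where we used $e^{-\epsilon}-e^{-2\epsilon}\ge0.23\epsilon$. Q.E.D.

*Proof of Corollary 2:* The lower bound is contained in Theorem 6.

For the upper bound, we use the result of Adamczak et al. (2011). The empirical second moment matrix of $N\ge n$ independent isotropic log-concave vectors is within $C\sqrt{n/N}$ of the identity in operator norm, with probability at least $1-2e^{-c\sqrt n}$. So $O(n/\kappa^2)$ samples provide the matrix required by Theorem 7, with probability tending to 1.

Apply that theorem with $\epsilon/2$ in place of $\epsilon$. By Step 1 of Appendix C.2, $1/\kappa=O(n\rho)$. By (14), the additional $O(n^3\rho^2)$ samples do not change the exponent. Q.E.D.
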